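# SENSITIVITY ANALYSIS WITHOUT COMPACTNESS FOR CUBIC PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametric mathematical programs with equilibrium constraints whose constraint functions are affine, and whose objective is a polynomial of degree at most three, jointly in the decision variable and the parameter $p$. Our only other assumption is that the optimal value is never $-\infty$ on a given polyhedron of parameters. We show that every feasible problem of this family has a solution of norm $O((1+\|p\|)^3)$. Wherever the value function is finite, it has directional derivatives along the polyhedron, possibly equal to $+\infty$, and they are given by the min-max formula in terms of multipliers. Along directions in which this formula is finite, the first-order remainder has order $3/2$, and the solution sets, bounded or not, are upper Hölder continuous of order $1/2$. These exponents are sharp and independent of the dimension. No compactness condition, constraint qualification, or second-order condition is imposed. The proofs rest on a uniform Frank–Wolfe theorem and an error bound with exponent $1/3$ for cubic programs over polyhedra. Counterexamples show that the results extend neither to degree four nor to compact convex parameter sets other than polytopes.

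**Key words.** mathematical program with equilibrium constraints, value function, restricted inf-compactness, Frank–Wolfe theorem, error bound, directional derivative

**AMS subject classifications.** 90C20, 90C26, 90C31, 90C33

## 1. Introduction

Multipliers can mispredict the effect of a perturbation when the solutions of the perturbed problems escape to infinity. We investigate this difficulty for the mathematical program with equilibrium constraints (MPEC)

$$
(\mathrm{MPEC}_p)\qquad \min_x\ f(x,p)\quad\text{s.t.}\quad g(x,p)\le 0,\quad h(x,p)=0,\quad 0\le G(x,p)\perp H(x,p)\ge 0 .
$$

Here $x\in\mathbb R^{n_1}$, $p\in\mathbb R^{n_2}$, and $G,H$ take values in $\mathbb R^m$. Writing $\mathcal X(p)$ for the feasible set, we put

$$
\mathcal V(p):=\inf\{f(x,p)\mid x\in\mathcal X(p)\},\qquad \mathcal O(p):=\{x\in\mathcal X(p)\mid f(x,p)=\mathcal V(p)\}.
$$

Unless stated otherwise, the following assumption is in force.

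**(A)** *The functions $g,h,G,H$ are affine in $(x,p)$, and $f$ is a polynomial of degree at most three in $(x,p)$.*

Assumption (A) covers nonconvex quadratic programs, with or without linear complementarity constraints, whose Hessian, linear term, and right-hand sides all depend affinely on $p$. The feasible sets and solution sets of such problems may be unbounded.

Janin [16] obtained a min-max formula for the directional derivative of the value function of a nonlinear program under a constant rank condition, and Minchenko and Stakhovski [25] relaxed that condition. For MPECs, Hu and Ralph [15] derived a formula under a linear independence condition. Guo, Lin, Ye, and Zhang [13] replaced linear independence by relaxed constant rank together with the absence of nonzero abnormal multipliers, and they also estimated the subdifferentials of $\mathcal V$. Each of these results assumes that nearby problems have solutions in a fixed bounded set. The weakest form of this assumption among them is Clarke's restricted inf-compactness [8], which is used in [13]. Recent directional estimates still involve semicompactness conditions [24]. Restricted inf-compactness is a statement about the unknown solutions of the perturbed problems, so it is hard to verify when the level sets are unbounded.

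For a single problem, low degree can replace compactness. Frank and Wolfe [12] proved that a quadratic function bounded below on a polyhedron attains its infimum. Andronov, Belousov, and Shironin [2] extended this to degree three; see Klatte [18] for a proof, and [9, 30] for recent attainment results. For parametric quadratic programs with a fixed Hessian, Klatte [17] established Lipschitz properties of values and solutions. The differentiability results of Lee, Tam, and Yen [19] allow the Hessian and the constraint matrix to vary, under regularity and recession conditions. Dikin [10], Stewart [28], and Todd [29] showed that weighted least-squares solutions are bounded independently of the weights; see also [11]. Stability of polynomial programs is also treated in the monograph [4], to which we have had no access.

In this paper, we show that under (A) it is enough to exclude the value $-\infty$. Let $P$ be a polyhedron on which $\mathcal V>-\infty$. Our main results are the following.

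- Every feasible problem with $p\in P$ has a solution of norm at most $M(1+\|p\|)^3$, where $M$ is independent of $p$ (Theorem 4.5). In particular, restricted inf-compactness holds around every interior point of $P$ at which the problem is feasible.
- If $p^*\in P$ and $\mathcal V(p^*)$ is finite, then the formula of [13] gives the directional derivative, in $(-\infty,+\infty]$, in every direction tangent to $P$ (Theorem 5.3).
- Uniformly over the tangent directions in which the formula is finite, the first-order remainder is $O(\|p-p^*\|^{3/2})$, and all of $\mathcal O(p)$ lies within $O(\|p-p^*\|^{1/2})$ of $\mathcal O(p^*)$ (Theorem 5.3).

The proofs use two results of independent interest. Theorem 3.4 concerns finitely many cubic polynomials, each bounded below on every section of a polyhedron, with the parameter confined to a bounded set. It states that every point can be replaced by a point of the same section, lying in one fixed ball, without increasing any of the polynomials. This contains the attainment theorems of [2, 12] and the boundedness theorem of [10, 28, 29].

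Theorem 4.4 is an error bound with exponent $1/3$ for the minimizers of a cubic polynomial over a polyhedron. It continues the bounds of Hoffman [14] for degree one and of Luo and Pang [21] and Luo and Sturm [22] for degree two. By contrast, the exponents for general polynomial systems in [20] decay exponentially with the dimension. To our knowledge, Theorems 3.4 and 4.4 are new.

Our results are confined to the class (A), and the constants are not explicit. Examples 4.6 and 5.5 show that the exponents are sharp. Theorem 3.7 and Example 5.6 show that one cannot admit nonpolyhedral compact convex parameter sets, objectives of degree four, or perturbations of the constraint matrix.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$-norm, and $\mathbb B$ for the closed Euclidean unit ball. *Cubic* means polynomial of degree at most three. We put $\partial_r\varphi(z):=\nabla\varphi(z)^Tr$. For a function of $(x,p)$ and $r\in\mathbb R^{n_1}$, the operator $\partial_r$ acts on $x$. The letter $C$ denotes positive constants that may change from line to line. The directional derivative of $\mathcal V$ is

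$$
\mathcal D\mathcal V(p^*;d):=\lim_{t\downarrow0}\frac{\mathcal V(p^*+td)-\mathcal V(p^*)}{t},
$$

where infinite limits are allowed.

### 2.1. Polyhedra

Polyhedra are closed and convex, and polytopes are bounded polyhedra; see [27] for the standard facts used below. The tangent cone $\mathcal T_S(z)$ of a polyhedron $S$ at $z\in S$ is polyhedral, and $S$ coincides with $z+\mathcal T_S(z)$ near $z$.

For $K\subseteq\mathbb R^{n_1}\times\mathbb R^{n_2}$, let $K(p):=\{x\mid(x,p)\in K\}$ and $\operatorname{dom}K:=\{p\mid K(p)\ne\emptyset\}$. We allow $n_2=0$. If $K=\{(x,p)\mid Ax\le a+Bp\}$ is nonempty, then $\operatorname{dom}K$ is a polyhedron, and all nonempty sections $K(p)$ have the recession cone

$$
R_K:=\{v\mid Av\le0\}.
$$

We denote by $\mathcal V_K(p)$ and $\mathcal O_K(p)$ the infimum and the set of minimizers of $f(\cdot,p)$ over $K(p)$.

**Proposition 2.1** (see [14]). *For every matrix $A$ there is $\kappa>0$ such that*

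$$
\operatorname{dist}(x,\{x'\mid Ax'\le b\})\le\kappa\|\max(Ax-b,0)\|
$$

*for all $x$ and all $b$ for which the system $Ax'\le b$ is solvable.*

In particular, if an affine function $\alpha$ has minimum zero on a polyhedron $S$, then $\operatorname{dist}(y,S\cap\{\alpha=0\})\le C\alpha(y)$ for $y\in S$.

**Lemma 2.2.** *Let $K$ be a nonempty polyhedron. There is $\kappa>0$ such that, for every $p$, each $x\in K(p)$ can be written as*

$$
x=b+v,\qquad b\in K(p),\quad v\in R_K,\quad \|b\|\le\kappa(1+\|p\|).
$$

*If $K$ is a cone, then one can achieve $\|b\|\le\kappa\|p\|$.*

*Proof.* Each minimal face of $K(p)$ is an affine set $\{x\mid A_Ix=(a+Bp)_I\}$. Its point of least norm has norm at most $C\|a+Bp\|$. The section $K(p)$ is the sum of $R_K$ and the convex hull of these points. If $K$ is a cone, we can take $a=0$. □

**Lemma 2.3.** *Let $K$ be a polyhedron, and let $(x^k,p^k)\in K$ satisfy $\|x^k\|/(1+\|p^k\|)\to\infty$ and $x^k/\|x^k\|\to r$. Then $r\in R_K$. For each fixed $\tau>0$ and all large $k$, the segment $[x^k-\tau r,x^k]$ lies in $K(p^k)$, and $\|x^k-\tau r\|<\|x^k\|$.*

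*Proof.* Dividing $Ax^k\le a+Bp^k$ by $\|x^k\|$ gives $Ar\le0$. Rows with $A_ir=0$ are unaffected by a step along $r$. In every other row, the slack at $(x^k,p^k)$ tends to infinity. The last assertion follows from $r^Tx^k\to\infty$. □

### 2.2. Branches and multipliers

The graph of $\mathcal X$ is the union, over $J\subseteq\{1,\dots,m\}$, of the polyhedra

$$
K_J:=\{(x,p)\mid g\le0,\ h=0,\ G_i=0\le H_i\ (i\in J),\ G_i\ge0=H_i\ (i\notin J)\}.
$$

We call them *branches*. Thus $\mathcal V=\min_J\mathcal V_{K_J}$. For $\omega=(\lambda,\mu,\xi,\nu)$, define

$$
\mathcal L(x,p;\omega):=f(x,p)+g(x,p)^T\lambda+h(x,p)^T\mu-G(x,p)^T\xi-H(x,p)^T\nu .
$$

For $(x^*,p^*)\in K_J$, let $\mathcal B_J(x^*,p^*)$ be the set of all $\omega$ that satisfy, at $(x^*,p^*)$,

$$
\nabla_x\mathcal L=0,\qquad 0\le\lambda\perp g,\qquad 0\le\xi_i\perp G_i\ (i\notin J),\qquad 0\le\nu_i\perp H_i\ (i\in J).
$$

If $x^*\in\mathcal O(p^*)$, this set is nonempty because the constraints of $K_J$ are affine. Linear programming duality then gives

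$$
\sup_{\omega\in\mathcal B_J(x^*,p^*)}\nabla_p\mathcal L(x^*,p^*;\omega)^Td=\inf\{\nabla f(x^*,p^*)^T(w,d)\mid(w,d)\in\mathcal T_{K_J}(x^*,p^*)\}.\tag{2.1}
$$

The min-max expression of [13, formula (3.10)] is

$$
\Phi(d):=\inf_{x^*\in\mathcal O(p^*)}\ \min_{J:\,(x^*,p^*)\in K_J}\ \sup_{\omega\in\mathcal B_J(x^*,p^*)}\nabla_p\mathcal L(x^*,p^*;\omega)^Td.\tag{2.2}
$$

**Definition 2.4** (see [8, 13]). *Restricted inf-compactness* holds around $p^*$ if $\mathcal V(p^*)$ is finite and there are $\epsilon,\rho>0$ such that $\mathcal O(p)\cap\rho\mathbb B\neq\emptyset$ whenever $\|p-p^*\|<\epsilon$ and $\mathcal V(p)<\mathcal V(p^*)+\epsilon$.

For general $C^1$ data, [13, Theorem 3.11] gives $\mathcal D\mathcal V(p^*;\cdot)=\Phi$ under this condition and the two constraint qualifications mentioned in section 1. Our proofs do not use that theorem.

## 3. A uniform Frank–Wolfe theorem

In this section, we show that solutions can be kept in a bounded set. Stepping back from a point of least norm along a limiting direction is a classical technique [3, 5, 6]. What has to be shown is that such a step does not increase a cubic polynomial, uniformly in the parameter.

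**Definition 3.1.** A function $f(x,p)$ is *admissible on* $K$ if it is cubic and, for every $p$, the function $f(\cdot,p)$ is bounded below on every half-line contained in $K(p)$.

For a cubic $f$, let $c(x)$ be the sum of its terms of degree three in $x$. The coefficients of $c$ do not depend on $p$, and

$$
f(b+v,p)=f(b,p)+\nabla_xf(b,p)^Tv+\tfrac12v^T\nabla_x^2f(b,p)v+c(v),\tag{3.1}
$$

$$
\partial_rf(b+v,p)=\partial_rf(b,p)+r^T\nabla_x^2f(b,p)v+\partial_rc(v).\tag{3.2}
$$

If $f$ is admissible on a nonempty polyhedron $K$, then (3.1) shows that for every $v\in R_K$,

$$
c(v)\ge0,\qquad\text{and}\qquad c(v)=0\ \Longrightarrow\ v^T\nabla^2_xf(b,p)v\ge0\quad\forall(b,p)\in K.\tag{3.3}
$$

For a unit vector $r$ and $C>0$, we define the polyhedron

$$
\Omega(r,C):=\{z\mid r^Tz\ge C(1+\|z-(r^Tz)r\|_1)\}.
$$

A sequence with $\|z^k\|\to\infty$ and $z^k/\|z^k\|\to r$ eventually lies in each $\Omega(r,C)$.

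**Lemma 3.2.** *Let $r$ be a unit recession direction of a nonempty polyhedron $S$. Let $\varphi$ be cubic and bounded below on $z+\mathbb R_+r$ for every $z\in S$. Then at least one of the following holds:*

(i) *$\partial_r\varphi\ge0$ on $S\cap\Omega(r,C)$ for some $C$;*

(ii) *$\inf_S\partial_r^2\varphi>0$.*

*Proof.* Let $S'$ be the orthogonal projection of $S$ onto $r^\perp$. It is a polyhedron. For $y\in r^\perp$, write

$$
\varphi(y+tr)=\gamma t^3+\alpha(y)t^2+\beta(y)t+\varphi(y),
$$

where $\gamma$ is constant, $\alpha$ is affine, and $\beta$ has degree at most two. For $y\in S'$, this polynomial in $t$ is bounded below as $t\to+\infty$. Hence $\gamma\ge0$. If $\gamma>0$, then $3\gamma t^2+2\alpha(y)t+\beta(y)\ge0$ for $t\ge C(1+\|y\|)$, and (i) holds.

Suppose that $\gamma=0$. Then $\alpha\ge0$ on $S'$, and $\beta\ge0$ on $S_0':=S'\cap\{\alpha=0\}$. Since $\alpha$ attains its minimum on $S'$, (ii) holds if $S'_0$ is empty.

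Otherwise, Proposition 2.1 gives for each $y\in S'$ a point $y'\in S'_0$ with $\|y-y'\|\le C\alpha(y)$. In particular, $\|y'\|\le C(1+\|y\|)$. Since $\nabla\beta$ is affine,

$$
\beta(y)\ge\beta(y')-C(1+\|y\|)\|y-y'\|\ge-C(1+\|y\|)\alpha(y).
$$

Thus $\partial_r\varphi(y+tr)\ge\alpha(y)\big(2t-C(1+\|y\|)\big)$, which gives (i). □

Let $f$ be admissible on a nonempty polyhedron $K$. By (3.3), the lemma applies to $c$ on $R_K$. There (ii) is impossible, because $\partial_r^2c(0)=0$. Consequently,

$$
v^k\in R_K,\quad\|v^k\|\to\infty,\quad v^k/\|v^k\|\to r\quad\Longrightarrow\quad\partial_rc(v^k)\ge0\ \text{ for large }k.\tag{3.4}
$$

**Lemma 3.3.** *Let $K$ be a nonempty polyhedron with bounded domain, let $f$ be admissible on $K$, and let $r\in R_K$ be a unit vector. Then there is $C$ such that $\partial_rf(x,p)\ge0$ for all $(x,p)\in K$ with $x\in\Omega(r,C)$.*

*Proof.* Otherwise there are $(x^k,p^k)\in K$ with $\|x^k\|\to\infty$, $x^k/\|x^k\|\to r$, and $\partial_rf(x^k,p^k)<0$. Apply Lemma 3.2 to $K$ and the direction $(r,0)$. Since $\{p^k\}$ is bounded, (i) is excluded. Hence $\partial_r^2f\ge a_0$ on $K$ for some $a_0>0$.

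Write $x^k=b^k+v^k$ as in Lemma 2.2. Then $\{b^k\}$ is bounded, $\|v^k\|\to\infty$, and $v^k/\|v^k\|\to r$. By (3.2) and (3.4),

$$
\partial_rf(x^k,p^k)\ge-C+(a_0-o(1))\|v^k\|\to+\infty,
$$

a contradiction. □

**Theorem 3.4.** *Let $K$ be a finite union of polyhedra with bounded domain, and let $f_1,\dots,f_l$ be admissible on $K$. Then there is $\rho>0$ such that for every $(x,p)\in K$ there is $x'\in K(p)$ with*

$$
\|x'\|\le\rho,\qquad f_i(x',p)\le f_i(x,p),\quad i=1,\dots,l.
$$

*Proof.* It suffices to treat one polyhedron. If the assertion fails, there are $(\hat x^k,p^k)\in K$ such that points $x^k$ of least norm in the closed sets

$$
\{x\in K(p^k)\mid f_i(x,p^k)\le f_i(\hat x^k,p^k),\ i=1,\dots,l\}
$$

satisfy $\|x^k\|\to\infty$. We may assume that $x^k/\|x^k\|\to r$.

By Lemmas 2.3 and 3.3, for large $k$ the segment $[x^k-r,x^k]$ lies in $K(p^k)$, and every $\partial_rf_i(\cdot,p^k)$ is nonnegative on it. Hence $x^k-r$ belongs to the same closed set as $x^k$. It has smaller norm, a contradiction. □

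For $n_2=0$ and $l=1$, this gives the attainment theorems of [2, 12]. In general, every nonnegative combination of $f_1,\dots,f_l$ has a minimizer in $\rho\mathbb B$ on each nonempty section. Taking $K=\mathbb R^{n_1}$ and $f_i(x)=(a_i^Tx-b_i)^2$ gives the boundedness of weighted least-squares solutions [10, 28, 29].

**Corollary 3.5.** *Suppose that $\mathcal V(p^*)$ is finite and $\mathcal V>-\infty$ near $p^*$. Then restricted inf-compactness holds around $p^*$. It continues to hold after adding finitely many cubic constraints $f_i(x,p)\le0$, provided that each $f_i(\cdot,p)$ is bounded below on $\mathcal X(p)$ for $p$ near $p^*$ and the new problem is feasible at $p^*$.*

*Proof.* Apply Theorem 3.4 to $f$ and the $f_i$, on the part of the graph of $\mathcal X$ that lies over a small cube centered at $p^*$. For $p$ in this cube, the minimization can be restricted to the compact ball $\rho\mathbb B$. □

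For these problems, the compactness hypothesis of [13, Theorems 3.11, 4.7, and 4.15] is therefore automatically satisfied.

**Corollary 3.6.** (a) *If $f$ is admissible on a polyhedron $K$, then $\mathcal O_K(p)\ne\emptyset$ for $p\in\operatorname{dom}K$, and $\mathcal V_K$ is Lipschitzian on bounded subsets of $\operatorname{dom}K$.*

(b) *If $\mathcal V>-\infty$ on a polytope $P$, then $\mathcal V|_P$ is lower semicontinuous. If $\mathcal V|_P$ is finite and continuous, then it is Lipschitzian.*

*Proof.* (a) Restrict the parameter to a cube, and take $\rho$ from Theorem 3.4. For $p,p'\in\operatorname{dom}K$ in this cube, there is $x\in\mathcal O_K(p)\cap\rho\mathbb B$. Proposition 2.1 gives $x'\in K(p')$ with $\|x-x'\|\le C\|p-p'\|$. Hence

$$
\mathcal V_K(p')\le f(x',p')\le\mathcal V_K(p)+C\|p-p'\|.
$$

(b) By (a), each $\mathcal V_{K_J}$ is Lipschitzian on the closed convex set $P\cap\operatorname{dom}K_J$, with a common constant $L$. It equals $+\infty$ on the rest of $P$. So the minimum of these functions is lower semicontinuous on $P$.

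Now suppose that $\mathcal V|_P$ is finite and continuous. After removing finitely many points, a segment in $P$ splits into open intervals on each of which the same branches are feasible. The function $\mathcal V$ is $L$-Lipschitzian on each interval, and by continuity on the whole segment. □

The next result shows that the polyhedral shape of the parameter set is essential. Its proof uses a variant of Mirkil's characterization of polyhedral cones [26].

**Theorem 3.7.** *For a nonempty compact convex set $P\subseteq\mathbb R^{n_2}$, the following are equivalent:*

(a) *$P$ is a polytope;*

(b) *for every problem satisfying* (A) *with $\mathcal V$ finite on $P$, some ball meets $\mathcal O(p)$ for all $p\in P$.*

*Proof.* Theorem 3.4 shows that (a) implies (b).

For the converse, we first show that a closed convex cone $\mathcal C$ in a finite-dimensional space is polyhedral if $\mathcal C+\mathbb Ra$ is closed for every $a\in\mathcal C$. We use induction on the dimension of the space.

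Let $0\ne a\in\mathcal C$. For $b\in\mathcal C$, we have $\mathcal C+\mathbb Ra+\mathbb Rb=\mathcal C+\mathbb R(a+b)$. Hence the image of $\mathcal C$ in the quotient by $\mathbb Ra$ inherits the hypothesis, and $\mathcal C+\mathbb Ra$ is polyhedral. This is the cone of feasible directions of $\mathcal C$ at $a$. As it is finitely generated, $\mathcal C$ coincides with a polyhedron near $a$.

If $\mathcal C$ contains a line $\mathbb Ra$, then $\mathcal C=\mathcal C+\mathbb Ra$ is polyhedral. Otherwise $\mathcal C$ is $\{0\}$ or has a compact base. The extreme points of the base have no accumulation point, so there are finitely many. This proves the claim.

Now suppose that $P$ is not a polytope, and let $\mathcal C$ be the cone of affine functions that are nonnegative on $P$. It is not polyhedral, because these functions define $P$. Choose $\alpha\in\mathcal C$ and $\beta\in\operatorname{cl}(\mathcal C+\mathbb R\alpha)\setminus(\mathcal C+\mathbb R\alpha)$. Then $\beta\ge0$ on $P\cap\{\alpha=0\}$, so the problem

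$$
\min_{x\ge0}\ \alpha(p)x^2+\beta(p)x
$$

has a finite value for every $p\in P$. For every $k$, there is $p^k\in P$ with $\beta(p^k)+k\alpha(p^k)<0$. Necessarily $\alpha(p^k)>0$, and the unique solution $-\beta(p^k)/(2\alpha(p^k))$ exceeds $k/2$. Thus (b) fails. □

## 4. Error bounds and growth of optimal solutions

### 4.1. An error bound for cubic programs

We need three lemmas. The first is related to the convexity of the set of local minimizers of a cubic polynomial, shown by Ahmadi and Zhang [1].

**Lemma 4.1.** *The set $Z$ of minimizers of a cubic $\varphi$ over a polyhedron $S$ is a finite union of polyhedra.*

*Proof.* We may assume that $Z\neq\emptyset$ and that the minimum is zero. Let $F$ be a face of $S$ for which $Z_F:=Z\cap\operatorname{ri}F$ is nonempty. On the line through two distinct points of $Z_F$, the polynomial $\varphi$ has two double zeros, so it vanishes identically. Hence $Z_F$ is convex, and $\varphi$ vanishes on its affine hull. It follows that $Z$ is the union of the polyhedra $F\cap\operatorname{aff}Z_F$. □

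Part (a) of the next lemma is the sufficiency of second-order conditions in quadratic programming [23]. Part (b) is a local counterpart of Lemma 3.2.

**Lemma 4.2.** *Let $T$ be a polyhedral cone, and let $\varphi=\varphi_1+\varphi_2+\varphi_3$, where $\varphi_j$ is a form of degree $j$. Suppose that $\varphi\ge0$ on $T$ near the origin.*

(a) *We have $\varphi_1+\varphi_2\ge0$ on $T$ near the origin.*

(b) *Let $r\in T$ be a unit vector such that $\varphi$ vanishes on $\mathbb Rr$. Then there are $L,\eta>0$ such that*

$$
\partial_r\varphi(x)+L\varphi(x)\ge0
$$

*for all $x=y+tr\in T$ with $y\perp r$, $0<t\le\eta$, and $\|y\|\le\eta t$.*

*Proof.* (a) We have $\varphi_1\ge0$ on $T$ and $\varphi_2\ge0$ on $T_0:=T\cap\{\varphi_1=0\}$. Let $x'$ be the projection of $x\in T$ onto $T_0$. Then $\|x'\|\le\|x\|$, and $\|x-x'\|\le C\varphi_1(x)$ by Proposition 2.1. Hence $\varphi_2(x)\ge-C\|x\|\varphi_1(x)$, and (a) follows.

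(b) Let $T'$ be the projection of $T$ onto $r^\perp$. Each defining inequality of $T$ is either constant along $r$ or strict at $r$. So there is $C_0\ge1$ such that $y+tr\in T$ whenever $y\in T'$ and $t\ge C_0\|y\|$. Consequently, for some $\delta>0$,

$$
\varphi(y+tr)\ge0\qquad\text{if }y\in T'\text{ and }C_0\|y\|\le t\le\delta.\tag{4.1}
$$

Write

$$
\varphi(y+tr)=\ell(t,y)+\pi(t,y),\qquad\ell(t,y):=\nabla\varphi(tr)^Ty.
$$

Every term of $\pi$ has degree at least two in $y$. Since $\varphi$ is cubic, $\pi$ is affine in $t$. By (4.1), $\ell(t,y)\ge0$ for $y\in T'$ and $0<t\le\delta$.

Choose finitely many unit generators $e_j$ of $T'$, and put $m_j(t):=\ell(t,e_j)$. Let $I$ be the set of indices for which $m_j\not\equiv0$. For $j\in I$, the polynomial $m_j$ has degree at most two, and its lowest-order nonzero coefficient is positive. Choose $L\ge2/\delta$ so that $m_j'(0)+Lm_j(0)>0$ whenever $m_j(0)>0$, and put $D:=\partial/\partial t+L$. Whether $m_j$ vanishes at zero to order zero, one, or two, there are $\gamma>0$ and $t_0\in(0,\delta/2]$ such that

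$$
Dm_j(t)\ge\gamma t\qquad(0<t\le t_0,\ j\in I).
$$

By Carathéodory's theorem, each $y\in T'$ can be written as $y=\sum_j\theta_je_j$ with $\theta_j\ge0$ and $\sum_j\theta_j\le\kappa\|y\|$, where $\kappa$ is independent of $y$. Put

$$
y':=\sum_{j\notin I}\theta_je_j,\qquad\theta:=\sum_{j\in I}\theta_j.
$$

Then $y'\in T'$, $\|y'\|\le\kappa\|y\|$, and $\|y-y'\|\le\theta$. Moreover, $D\ell(t,y)\ge\gamma t\theta$ for $0<t\le t_0$.

Suppose in addition that $t\ge C_0\kappa\|y\|$. Since $\ell(\cdot,y')\equiv0$, (4.1) shows that the affine function $\pi(\cdot,y')$ is nonnegative at $t$ and at $\delta$. Its slope is therefore at least $-\pi(t,y')/(\delta-t)\ge-L\pi(t,y')$. That is, $D\pi(t,y')\ge0$.

Every term of $D\pi$ has degree at least two in $y$, so $|D\pi(t,y)-D\pi(t,y')|\le C\|y\|\theta$. Combining these estimates gives

$$
\partial_r\varphi(y+tr)+L\varphi(y+tr)\ge\theta\,(\gamma t-C\|y\|).
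$$

This proves (b) for sufficiently small $\eta$. □

The third lemma moves an unbounded sequence into a polyhedron of lower dimension.

**Lemma 4.3.** *Let $f$ be admissible on a polyhedron $K$ with bounded domain. Let $(x^k,p^k)\in K$ satisfy $\|x^k\|\to\infty$ and $\sup_kf(x^k,p^k)<\infty$. After passing to a subsequence, there are $r\in R_K$, a polyhedron $\tilde K\subseteq K$ with $\dim\tilde K<\dim K$, and points $\tilde x^k=x^k-\tau_kr\in\tilde K(p^k)$ with $\tau_k\ge0$, such that*

$$
\tilde f:=f+\partial_rf+\partial_r^2f
$$

*has the following properties:*

(a) *$\tilde f(\tilde x^k,p^k)\le f(x^k,p^k)$ for all $k$;*

(b) *$\tilde f\ge f$ on $\tilde K$, so that $\tilde f$ is admissible on $\tilde K$;*

(c) *if $\tilde f=f$ at $(x,p)\in\tilde K$, then $f(\cdot,p)$ is constant on $x+\mathbb R_+r$.*

*Proof.* We may assume that $x^k/\|x^k\|\to r\in R_K$. Since $f(x^k,p^k)/\|x^k\|^3\to c(r)$, (3.3) gives $c(r)=0$ and $\partial_r^2f\ge0$ on $K$. By Lemma 3.3, also $\partial_rf\ge0$ on a polyhedron $K':=\{(x,p)\in K\mid x\in\Omega(r,C)\}$.

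For large $k$, let $\tau_k$ be the largest $\tau$ with $(x^k-\tau r,p^k)\in K'$. It is finite because $r^Tx\ge C$ on $K'$, and $\tau_k\to\infty$ by Lemma 2.3. At $(\tilde x^k,p^k)$, some defining inequality of $K'$ that is not constant along $(r,0)$ is active. Passing to a subsequence, we may assume that it is always the same inequality and that $\tau_k\ge2$. This inequality defines a proper face $\tilde K$ of $K'$.

Properties (a)–(c) now follow from the signs of $\partial_rf$ and $\partial_r^2f$ on $\tilde K$ and the identity

$$
f(x+\tau r,p)=f(x,p)+\tau\,\partial_rf(x,p)+\tfrac12\tau^2\,\partial_r^2f(x,p).\qquad\square
$$

**Theorem 4.4.** *Let $S$ be a nonempty finite union of polyhedra. Let $\varphi$ be a polynomial of degree at most $q$, where $q\in\{2,3\}$, that is bounded below on $S$. Denote its minimum by $\varphi^*$ and its set of minimizers by $Z$. Then there is $\gamma>0$ such that*

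$$
\varphi(x)-\varphi^*\ge\gamma\min\{\operatorname{dist}(x,Z),1\}^q\qquad\forall x\in S.
$$

*Proof.* By Theorem 3.4, $\varphi$ attains its minimum on each nonempty polyhedron of the union. It therefore suffices to treat a single polyhedron $S$, with $\varphi^*=0$. We use induction on $\dim S$, the case of dimension zero being trivial.

Suppose that there are $x^k\in S\setminus Z$ with

$$
\varphi(x^k)\big/\min\{\operatorname{dist}(x^k,Z),1\}^q\to0.\tag{4.2}
$$

In particular, $\varphi(x^k)\to0$. After passing to a subsequence, we have one of two cases.

*Case* 1: $\|x^k\|\to\infty$. Lemma 4.3 with $n_2=0$ gives $r$, $\tilde S$, $\tilde\varphi$, and $\tilde x^k$, where $\deg\tilde\varphi\le q$. By (a) and (b), the minimum of $\tilde\varphi$ on $\tilde S$ is zero. By (b) and (c), its set $\tilde Z$ of minimizers satisfies $\tilde Z+\mathbb R_+r\subseteq Z$. Hence $\operatorname{dist}(x^k,Z)\le\operatorname{dist}(\tilde x^k,\tilde Z)$. The induction hypothesis gives

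$$
\varphi(x^k)\ge\tilde\varphi(\tilde x^k)\ge\gamma\min\{\operatorname{dist}(x^k,Z),1\}^q,
$$

contrary to (4.2).

*Case* 2: $x^k$ converges. The limit lies in $Z$, and we take it as the origin. Near the origin, $S$ coincides with a polyhedral cone $T$. By Lemma 4.1, $Z$ coincides there with a finite union $N$ of polyhedral cones. Put $\psi(u):=\exp(\|u\|^{1/2})\varphi(u)$, and let $u^k$ be a point of least norm in

$$
E_k:=\{u\in T\mid\psi(u)\le\psi(x^k),\ \operatorname{dist}(u,N)\ge\operatorname{dist}(x^k,N)\}.
$$

For large $k$, we have $0<\operatorname{dist}(x^k,N)\le\|u^k\|\le\|x^k\|$. Thus (4.2) gives $0\le\varphi(u^k)=o(\|u^k\|^q)$. We may assume that $u^k/\|u^k\|\to r\in T$.

We claim that $\varphi$ vanishes on $\mathbb Rr$. Write $\varphi=\varphi_1+\varphi_2+\varphi_3$ as in Lemma 4.2.

- Dividing $\varphi(u^k)$ by $\|u^k\|$ gives $\varphi_1(r)=0$.
- Since $\varphi_1(u^k)\ge0$, dividing by $\|u^k\|^2$ gives $\varphi_2(r)\le0$.
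- If $q=2$, then $\varphi_3=0$. If $q=3$, Lemma 4.2(a) gives $\varphi_3(u^k)\le\varphi(u^k)$, so $\varphi_3(r)\le0$.

Since $\varphi(tr)\ge0$ for small $t>0$, the claim follows. In particular, $r\in N$.

Fix a large $k$, and let $u:=u^k-sr$ with $s>0$ small. Every defining inequality of $T$ is constant along $r$ or strict at $u^k$. Hence $u\in T$, and $\|u\|<\|u^k\|$. We show that $u\in E_k$, which is the desired contradiction.

At each point $w$ of the segment $[u,u^k]$,

$$
\partial_r\psi(w)=\exp(\|w\|^{1/2})\Big(\partial_r\varphi(w)+\frac{r^Tw}{2\|w\|^{3/2}}\,\varphi(w)\Big).
$$

For large $k$ and small $s$, the fraction exceeds the constant $L$ of Lemma 4.2(b), and that lemma applies at $w$. Therefore $\psi(u)\le\psi(u^k)$.

The cones of $N$ that do not contain $r$ have positive distance from $r$, while $u/\|u\|$ is arbitrarily close to $r\in N$. Hence a point $z\in N$ nearest to $u$ lies in a cone of $N$ that contains $r$. Then $z+sr\in N$, and

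$$
\operatorname{dist}(u^k,N)\le\|u^k-z-sr\|=\operatorname{dist}(u,N).
$$

Thus $u\in E_k$. □

### 4.2. Growth of optimal solutions

We now use the error bound to treat unbounded parameter sets.

**Theorem 4.5.** *Suppose that $\mathcal V>-\infty$ on a polyhedron $P$. Then there is $M>0$ such that for every $p\in P$ with $\mathcal X(p)\ne\emptyset$, we have $\mathcal O(p)\neq\emptyset$ and*

$$
\operatorname{dist}(0,\mathcal O(p))\le M(1+\|p\|)^3,\qquad|\mathcal V(p)|\le M(1+\|p\|)^6.
$$

*Proof.* It suffices to prove the estimates for $\mathcal O_K$ and $\mathcal V_K$, where $K=K_J\cap(\mathbb R^{n_1}\times P)$ is nonempty. The function $f$ is admissible on $K$.

Let $N:=\{v\in R_K\mid c(v)=0\}$. This set is a cone, so by Lemma 4.1 it is a finite union of polyhedral cones. Theorem 4.4 and homogeneity give $\gamma>0$ with $c(v)\ge\gamma\operatorname{dist}(v,N)^3$ on $R_K$.

For $p\in\operatorname{dom}K$, put $s:=1+\|p\|$. Let $x$ be a point of least norm in $\mathcal O_K(p)$, which is nonempty by Corollary 3.6. Write $x=b+v$ as in Lemma 2.2, and write $v=z+e$, where $z\in N$ is nearest to $v$. With $W:=\nabla_x^2f(b,p)$, we have

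$$
|f(b,p)|\le Cs^3,\qquad\|\nabla_xf(b,p)\|\le Cs^2,\qquad\|W\|\le Cs,\qquad z^TWz\ge0.
$$

The last inequality follows from (3.3). Since $v^TWv-z^TWz=e^TW(v+z)$ and $\|z\|\le2\|v\|$, (3.1) yields

$$
0\ge f(x,p)-f(b,p)\ge\gamma\|e\|^3-Cs\|v\|(s+\|e\|).\tag{4.3}
$$

Considering the cases $\|e\|\le s$ and $\|e\|>s$ separately, we obtain

$$
\|e\|\le s+C(s\|v\|)^{1/2}.\tag{4.4}
$$

Suppose that $\|x^k\|/s_k^3\to\infty$ along a sequence $p^k$, where the quantities above now carry the index $k$. We may assume that $x^k/\|x^k\|\to r$. By Lemma 2.3, $[x^k-r,x^k]\subseteq K(p^k)$ for large $k$.

Apply Lemma 3.2 to $K$ and $(r,0)$. Under (i), $x^k-r$ would be a minimizer of smaller norm. Hence $\partial_r^2f\ge a_0$ on $K$ for some $a_0>0$.

We have $\|v^k\|/s_k^3\to\infty$ and $v^k/\|v^k\|\to r$. By (4.4),

$$
s_k^2+s_k\|e^k\|=o(\|v^k\|).\tag{4.5}
$$

In particular, $z^k/\|v^k\|\to r$. Passing to a subsequence, we may assume that $r$ and all $z^k$ lie in one polyhedral cone $N_0\subseteq N$.

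The polyhedron $K$ is generated by finitely many points and directions, and $\nabla_x^2f$ is affine. Hence each $W^k$ is a convex combination of fixed matrices $W_i$ plus a nonnegative combination of fixed matrices $W'_j$. Here $W_i$ is the value of $\nabla^2_xf$ at a generating point, and $W_j'$ is the value of its linear part at a generating direction.

Since $r^TW_ir\ge a_0$, we have $r^TW_iz^k\ge\frac12a_0\|v^k\|$ for large $k$. By (3.3), the quadratic form of each $W_j'$ is nonnegative on $N_0$. If $r^TW_j'r>0$, then $r^TW'_jz^k\ge0$ for large $k$. If $r^TW'_jr=0$, then $r$ minimizes this form on the convex cone $N_0$, and again $r^TW_j'z^k\ge0$.

Therefore $r^TW^kz^k\ge\frac12a_0\|v^k\|$. From (3.2), (3.4), and (4.5), we get

$$
\partial_rf(x^k,p^k)\ge\tfrac12a_0\|v^k\|-Cs_k^2-Cs_k\|e^k\|>0
$$

for large $k$. This contradicts optimality, since $-r$ is a feasible direction at $x^k$.

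We have shown that $\|x\|\le Cs^3$. Hence $\|v\|\le Cs^3$, and $\|e\|\le Cs^2$ by (4.4). Now (4.3) gives $|f(x,p)|\le Cs^6$. □

*Example* 4.6. Consider the problem

$$
\min_x\ x_1^2-2px_1x_2+x_2^3\quad\text{s.t.}\quad x_2\ge0.
$$

Minimizing first in $x_1$ gives the unique solution $(2p^3/3,\,2p^2/3)$ and $\mathcal V(p)=-4p^6/27$. Thus both exponents in Theorem 4.5 are sharp.

## 5. Directional differentiability of the value function

We first treat one polyhedron. In the next two lemmas, $K$ is a polyhedron with bounded domain, $f$ is admissible on $K$, $p^*\in\operatorname{dom}K$, and $f(\cdot,p^*)$ has degree at most $q\in\{2,3\}$. For $z\in\mathcal O_K(p^*)$, put

$$
\sigma(z,d):=\inf\{\nabla f(z,p^*)^T(w,d)\mid(w,d)\in\mathcal T_K(z,p^*)\},\qquad\Phi_K(d):=\inf_{z\in\mathcal O_K(p^*)}\sigma(z,d).
$$

The projection of $\mathcal T_K(z,p^*)$ onto the parameter space is $\mathcal T_{\operatorname{dom}K}(p^*)$. Hence $\sigma(z,d)=+\infty$ exactly when $d$ lies outside this cone.

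The decomposition in the next proof is the linear counterpart of the one in [25] and [13, Lemma 3.7]. The passage from growth to stability follows a standard pattern [7, Chapter 4].

**Lemma 5.1.** *Every $z_0\in\mathcal O_K(p^*)$ has an open neighborhood $U$ and constants $C,\delta>0$ such that the following hold whenever $\|d\|<\delta$ and $p^*+d\in\operatorname{dom}K$.*

(a) *The function $\sigma(\cdot,d)$ is finite and continuous on $\mathcal O_K(p^*)\cap U$. For every $z$ in this set,*

$$
\mathcal V_K(p^*+d)\le\mathcal V_K(p^*)+\sigma(z,d)+C\|d\|^2.
$$

(b) *For every $x\in\mathcal O_K(p^*+d)\cap U$, there is $z\in\mathcal O_K(p^*)$ with $\|x-z\|\le C\|d\|^{1/(q-1)}$ and*

$$
\mathcal V_K(p^*+d)\ge\mathcal V_K(p^*)+\sigma(z,d)-C\|d\|^{q/(q-1)}.
$$

*Proof.* Take $(z_0,p^*)$ as the origin, and put $T:=\mathcal T_K(0,0)$. Let $\kappa$ be the constant of Lemma 2.2 for the cone $T$. We choose $U$ and $\delta$ so small that all points used below lie in a ball, of radius less than one, in which $K$ and $T$ coincide.

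(a) For $z\in\mathcal O_K(0)$ in this ball, we have $\mathcal T_K(z,0)=T+\mathbb R(z,0)$. Optimality gives $\nabla_xf(z,0)^Tz=0$ and $\nabla_xf(z,0)^Tv\ge0$ for all $v\in R_T=T(0)$. By Lemma 2.2,

$$
\sigma(z,d)=\min\{\nabla f(z,0)^T(b,d)\mid b\in T(d),\ \|b\|\le\kappa\|d\|\}.
$$

The constraint set is nonempty, compact, and independent of $z$. This proves finiteness and continuity. For a minimizing $b$, we have $z+b\in K(d)$, and Taylor's formula gives the inequality.

(b) Write $x=b+v$ with $b\in T(d)$, $\|b\|\le\kappa\|d\|$, and $v\in T(0)$. Then $v\in K(0)$. Let $z\in\mathcal O_K(0)$ be nearest to $v$, and put $\Delta:=\|v-z\|\le\|v\|$. Since $z+b\in K(d)$ and $\nabla f$ is Lipschitzian on bounded sets, Theorem 4.4 gives

$$
0\ge f(v+b,d)-f(z+b,d)\ge f(v,0)-f(z,0)-C\Delta\|d\|\ge\gamma\Delta^q-C\Delta\|d\|.
$$

Hence $\Delta\le C\|d\|^{1/(q-1)}$. The first estimate follows from $\|x-z\|\le\Delta+\kappa\|d\|$. The same chain and Taylor's formula give

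$$
\mathcal V_K(d)\ge f(z+b,d)-C\Delta\|d\|\ge\mathcal V_K(0)+\sigma(z,d)-C\|d\|^2-C\Delta\|d\|,
$$

which proves the second estimate. □

**Lemma 5.2.** *For $d\in\mathcal T_{\operatorname{dom}K}(p^*)$, the infimum $\Phi_K(d)$ is finite and attained. There is $C>0$ such that, for all $p\in\operatorname{dom}K$ near $p^*$,*

$$
-C\|p-p^*\|^{q/(q-1)}\le\mathcal V_K(p)-\mathcal V_K(p^*)-\Phi_K(p-p^*)\le C\|p-p^*\|^2,\tag{5.1}
$$

$$
\mathcal O_K(p)\subseteq\mathcal O_K(p^*)+C\|p-p^*\|^{1/(q-1)}\mathbb B.\tag{5.2}
$$

*Proof.* Take $\rho$ from Theorem 3.4, and put $Z:=\mathcal O_K(p^*)\cap(\rho+1)\mathbb B$. By Lemma 5.1(a) and positive homogeneity in $d$, the minimum $\Psi(d):=\min_{z\in Z}\sigma(z,d)$ is finite and attained for $d\in\mathcal T_{\operatorname{dom}K}(p^*)$.

Cover $Z$ by finitely many of the neighborhoods in Lemma 5.1. By Corollary 3.6, $\mathcal V_K$ is continuous on $\operatorname{dom}K$. Hence the nonempty set $\mathcal O_K(p)\cap\rho\mathbb B$ lies in the union of these neighborhoods for $p\in\operatorname{dom}K$ near $p^*$. For $x$ in this set and $p$ close enough to $p^*$, the point $z$ of Lemma 5.1(b) belongs to $Z$. Thus (5.1) holds with $\Psi$ in place of $\Phi_K$.

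It follows that $\Psi(d)$ is the directional derivative of $\mathcal V_K$ at $p^*$ for $d\in\mathcal T_{\operatorname{dom}K}(p^*)$. Applying Lemma 5.1(a) at an arbitrary $z\in\mathcal O_K(p^*)$ now gives $\Psi(d)\le\sigma(z,d)$. Hence $\Psi=\Phi_K$ on this cone. This proves the first assertion and (5.1).

We prove (5.2) by induction on $\dim K$, the case of dimension zero being trivial. If (5.2) fails, there are $p^k\to p^*$ with $p^k\ne p^*$ and points $x^k\in\mathcal O_K(p^k)$ such that

$$
\operatorname{dist}(x^k,\mathcal O_K(p^*))\big/\|p^k-p^*\|^{1/(q-1)}\to\infty.\tag{5.3}
$$

A cluster point of $\{x^k\}$ would lie in $\mathcal O_K(p^*)$, contradicting Lemma 5.1(b). Hence $\|x^k\|\to\infty$.

Apply Lemma 4.3, and let $\tilde{\mathcal V}$ and $\tilde{\mathcal O}$ be the value function and solution mapping of $\tilde f$ on $\tilde K$. We have

$$
\mathcal V_K(p^k)\le\tilde{\mathcal V}(p^k)\le\tilde f(\tilde x^k,p^k)\le\mathcal V_K(p^k).
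$$

So $\tilde x^k\in\tilde{\mathcal O}(p^k)$ and $\tilde{\mathcal V}(p^k)=\mathcal V_K(p^k)$. The closed set $\operatorname{dom}\tilde K$ contains $p^*$, and Corollary 3.6 gives $\tilde{\mathcal V}(p^*)=\mathcal V_K(p^*)$.

By Lemma 4.3(b) and (c), $\tilde{\mathcal O}(p^*)+\mathbb R_+r\subseteq\mathcal O_K(p^*)$. Therefore

$$
\operatorname{dist}(x^k,\mathcal O_K(p^*))\le\operatorname{dist}(\tilde x^k,\tilde{\mathcal O}(p^*)).
$$

Since $\deg\tilde f(\cdot,p^*)\le q$, the induction hypothesis shows that the right-hand side is $O(\|p^k-p^*\|^{1/(q-1)})$. This contradicts (5.3). □

We can now prove the main sensitivity result.

**Theorem 5.3.** *Assume* (A). *Let $P$ be a polyhedron on which $\mathcal V>-\infty$, and let $p^*\in P$ be such that $\mathcal V(p^*)$ is finite. Put $q=2$ if $f(\cdot,p^*)$ has degree at most two, and $q=3$ otherwise. Then for every $d\in\mathcal T_P(p^*)$, the infimum in* (2.2) *is attained and*

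$$
\mathcal D\mathcal V(p^*;d)=\Phi(d)\in(-\infty,+\infty].
$$

*Moreover, there are $C,\epsilon>0$ such that the following hold for all $p\in P$ near $p^*$.*

(a) *If $\Phi(p-p^*)=+\infty$, then $\mathcal V(p)\ge\mathcal V(p^*)+\epsilon$.*

(b) *If $\Phi(p-p^*)<+\infty$, then*

$$
-C\|p-p^*\|^{q/(q-1)}\le\mathcal V(p)-\mathcal V(p^*)-\Phi(p-p^*)\le C\|p-p^*\|^2,
$$

$$
\emptyset\ne\mathcal O(p)\subseteq\mathcal O(p^*)+C\|p-p^*\|^{1/(q-1)}\mathbb B.
$$

*Proof.* After intersecting $P$ with a cube centered at $p^*$, we may assume that $P$ is bounded. The function $f$ is admissible on each polyhedron $K_J\cap(\mathbb R^{n_1}\times P)$. Denote the associated domain, value function, and solution mapping by $D_J$, $\mathcal V_J$, and $\mathcal O_J$. Put

$$
\mathcal A:=\{J\mid\mathcal V_J(p^*)=\mathcal V(p^*)\}.
$$

For $J\in\mathcal A$, let $\Phi_J$ be the function of Lemma 5.2 for this polyhedron.

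The pairs $(x^*,J)$ in (2.2) are exactly those with $J\in\mathcal A$ and $x^*\in\mathcal O_J(p^*)$. For $d\in\mathcal T_P(p^*)$, the constraint $p\in P$ does not change the linear program in (2.1). Hence

$$
\Phi(d)=\min_{J\in\mathcal A}\Phi_J(d),\qquad d\in\mathcal T_P(p^*).
$$

By Lemma 5.2, $\Phi(d)>-\infty$ and the infimum in (2.2) is attained.

By Corollary 3.6(a), each $\mathcal V_J$ is continuous on the closed set $D_J$, and it equals $+\infty$ elsewhere. So there is $\epsilon>0$ such that, for all $p\in P$ near $p^*$,

$$
\mathcal V_J(p)\ge\mathcal V(p^*)+\epsilon\quad(J\notin\mathcal A),\qquad\mathcal V_J(p)<\mathcal V(p^*)+\epsilon\quad(J\in\mathcal A,\ p\in D_J).
$$

For $J\in\mathcal A$, the polyhedron $D_J$ coincides with $p^*+\mathcal T_{D_J}(p^*)$ near $p^*$. Thus, for $p$ near $p^*$, the value $\Phi_J(p-p^*)$ is finite exactly when $p\in D_J$.

If $\Phi(p-p^*)=+\infty$, then no branch in $\mathcal A$ is feasible at $p$, and (a) follows. Otherwise $\mathcal V(p)=\min\{\mathcal V_J(p)\mid J\in\mathcal A,\ p\in D_J\}$, and each point of $\mathcal O(p)$ lies in $\mathcal O_J(p)$ for such a $J$. Then (b) follows from (5.1) and (5.2).

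Finally, taking $p=p^*+td$ and letting $t\downarrow0$ in (a) or (b) gives the directional derivative. □

Along a single direction, even the assumption on $P$ can be removed.

**Corollary 5.4.** *Assume* (A), *and let $\mathcal V(p^*)$ be finite. For every $d\in\mathbb R^{n_2}$, exactly one of the following holds:*

(i) *$\mathcal V(p^*+td)=-\infty$ for all sufficiently small $t>0$;*

(ii) *$\mathcal D\mathcal V(p^*;d)=\Phi(d)\in(-\infty,+\infty]$.*

*Proof.* By the Tarski–Seidenberg theorem, the set $\{t>0\mid\mathcal V(p^*+td)=-\infty\}$ is a finite union of points and intervals. If (i) fails, then $\mathcal V>-\infty$ on a segment $P=[p^*,p^*+t_0d]$ with $t_0>0$. Theorem 5.3 then gives (ii). □

Alternative (i) cannot be omitted. For the problem $\min\{-p^2x\mid x\ge0\}$ at $p^*=0$, we have $\Phi\equiv0$, while $\mathcal V(p)=-\infty$ for $p\ne0$.

*Example* 5.5. Consider the problem

$$
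\min_x\ x_1^3-px_1\quad\text{s.t.}\quad0\le x_1\perp x_2\ge0.
$$

The set $\mathcal O(0)=\{0\}\times\mathbb R_+$ is unbounded, and $\Phi\equiv0$ at $p^*=0$. For $p>0$,

$$
\mathcal O(p)=\{(\sqrt{p/3},\,0)\},\qquad\mathcal V(p)=-2(p/3)^{3/2}.
$$

Hence the exponents $1/2$ and $3/2$ in Theorem 5.3 are sharp. The problem at $p=0$ shows that the exponent $3$ in Theorem 4.4 is also sharp.

*Example* 5.6. The following problems violate (A). In each of them, an optimal solution exists for every $p\in\mathbb R$, and we take $p^*=0$.

(a) Consider the quartic problem

$$
\min_x\ (px_1-x_2)^2-px_2\quad\text{s.t.}\quad0\le x_2\le1.
$$

Here $\mathcal V(p)=-\max(p,0)$. For $p>0$, the only solution is $(1/p,1)$, so restricted inf-compactness fails. At $p=0$, the full gradient of $f$ vanishes on $\mathcal O(0)=\mathbb R\times\{0\}$. Thus $\Phi(1)=0$, whereas $\mathcal D\mathcal V(0;1)=-1$. The formula fails although $\mathcal V$ is piecewise linear.

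(b) Minimize $\varphi(x)-px_1$ over $[-1,1]^n$, where

$$
\varphi(x):=\sum_{i=1}^{n-1}(x_{i+1}-x_i^2)^2+x_n^2.
$$

We have $\mathcal O(0)=\{0\}$ and $\Phi\equiv0$. On the curve $x_i=s^{2^{i-1}}$, the function $\varphi$ equals $s^{2^n}$. Taking $s=(p/2)^{1/(2^n-1)}$ for small $p>0$ gives

$$
\mathcal V(p)\le-(p/2)^{2^n/(2^n-1)}.
$$

So in degree four, even on a box, there is no dimension-independent exponent for the error bound, and none greater than one for the remainder.

(c) Consider the linear program

$$
\min_x\ x_2\quad\text{s.t.}\quad x_2\ge0,\quad px_1+x_2\ge1,
$$

whose constraint matrix depends on $p$. Then $\mathcal V(0)=1$ and $\mathcal V(p)=0$ for $p\ne0$. Thus $\mathcal V$ is not even lower semicontinuous.
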